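\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[nocompress]{cite}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Mini-batch Stochastic ADMM for the Sigmoid Loss: The Batch Size Is a Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The theory of fixed-step nonconvex stochastic ADMM asks for a mini-batch size $M$ proportional to the number of iterations $T$. Yet in the experiments of Huang and Chen on the sigmoid loss, moderate batches work well. In this paper, we determine what the batch size does for this loss. We consider one pass over $n=MT$ samples from a $d$-dimensional halfspace model with smooth, unknown, feature-dependent label noise and a sufficiently weak Lipschitz regularizer. We prove that the iterates grow in norm at a speed set by $M$, and that this growth damps the gradient noise and sharpens the sigmoid toward the zero-one loss. With a fixed step $\tau$, the $O(1/T)$ stationarity rate then holds in probability even for $M=1$. Moreover, we prove that the worst-case excess test error of the averaged iterate has the exact order $M/(\tau n)+(\tau d^2/(Mn))^{2/3}$. In particular, $M\asymp\tau d^{4/5}n^{1/5}$ gives the minimax rate $(d/n)^{4/5}$, with no logarithmic factor. The algorithm may start at the origin, and it needs no projection, bandwidth parameter or decay of the step size. Without a regularizer, these results describe ordinary mini-batch SGD.
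\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{L}{inear} classifiers with structured penalties are commonly trained by stochastic first-order methods. For a feature vector $a\in\mathbb R^d$ and a label $b\in\{-1,+1\}$, a standard nonconvex example is
\begin{align}\label{eq:prob}
 \min_{x\in\mathbb R^d}\ F(x)&=f(x)+g(Ax),\\
 f(x)&=\E\,\frac{1}{1+\exp(b\,a^\top x)},\nonumber
\end{align}
where $f$ is the expected \emph{sigmoid loss} and $g(Ax)$ is a penalty such as the graph-guided fused lasso or the overlapping group lasso. Stochastic ADMM \cite{ouyang} handles such penalties through the splitting $y=Ax$. Huang and Chen \cite{huang} study its mini-batch version without variance reduction (STOC-ADMM) on nonconvex problems. Their $O(1/T)$ rate for the squared stationarity residual requires $M\asymp T$, as does the corresponding rate for proximal SGD \cite{ghadimi}. Later methods use recursive gradient estimators \cite{spider} or adaptive batches \cite{jin}. If only smoothness and bounded variance are assumed, no method attains this rate with bounded batches \cite{arjevani}.

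However, Huang and Chen observe that on \eqref{eq:prob}, STOC-ADMM with a fixed step and a moderate $M$ keeps up with its variance-reduced relatives, in both objective value and \emph{test error}. They point out this gap between their theory and their experiments, and leave it unexplained.

The test error of halfspaces under unknown label noise has its own literature. Manski's maximum score estimator \cite{manski} minimizes the training error and finds the optimal direction at the rate $n^{-1/3}$ \cite{kim}. The excess test error is of the order of the squared directional error. Horowitz \cite{horowitz92} replaces the zero-one loss by a sigmoid with a chosen \emph{bandwidth}. Under second-order smoothness this gives $n^{-2/5}$, which is optimal \cite{horowitz93}; see \cite{feng} for sparse high-dimensional models. Both estimators are global solutions of nonconvex problems. Chen et al.\ \cite{chen} reach Horowitz's rate by Newton steps, given a consistent initial estimator and a schedule of bandwidths. Recently, \cite{liu} obtained parametric rates from surrogate losses under further conditions on the distribution. Among methods with global guarantees, Diakonikolas et al.\ \cite{dktz} run SGD on a sigmoid loss with a preset bandwidth, projecting onto the unit sphere. They need $\tilde O(d/\epsilon^4)$ samples for accuracy $\epsilon$ under Massart noise, and also treat flip probabilities that approach $1/2$ at the boundary. When that approach is linear, the localized method of Zhang and Li \cite{zhangli} reaches angle $\theta$ with $\tilde O(d/\theta^2)$ labels from a band of width about $\theta^2$, hence with $\tilde O(d/\theta^4)$ draws.

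\begin{table*}
\centering
\caption{Excess test error when $\E[b\mid a]$ vanishes linearly at the decision boundary. The first three rows are for fixed $d$. The rows marked $*$ use second-order smoothness at the boundary.}\label{tab:1}
\begin{tabular}{|l|c|l|}
\hline
Method & Excess test error & Requirements\\ \hline
Maximum score \cite{manski,kim} & $n^{-2/3}$ & global nonconvex minimization\\ \hline
Smoothed maximum score$^*$ \cite{horowitz92} & $n^{-4/5}$ & global nonconvex minimization, bandwidth\\ \hline
Multi-round Newton$^*$ \cite{chen} & $n^{-4/5}$ & consistent start, Hessians, bandwidth schedule\\ \hline
Localized online descent \cite{zhangli} & $(d/n)^{1/2}$ up to logarithms & projections, schedules of bands and steps\\ \hline
Averaged STOC-ADMM or SGD$^*$ (this paper) & $(d/n)^{4/5}$ & one pass, fixed step $\tau$, $M\asymp\tau d^{4/5}n^{1/5}$\\ \hline
\end{tabular}
\end{table*}

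These methods control the bandwidth explicitly. STOC-ADMM has no such parameter, and the width of its sigmoid is $1/\|x_t\|$, whatever the dynamics make of it. Norm growth is known to tune the effective step size of scale-invariant models \cite{arora}. More recently, \cite{kuhn,lee} derived one-third power laws for softmax cross-entropy from a shrinking layer of samples near the decision boundary, including the effect of gradient noise. These works are the closest to ours in mechanism. Under the label noise considered here, however, the cross-entropy has a finite minimizer. As far as we know, the following questions have not been studied:
\begin{itemize}
\item[1)] \emph{Does fixed-step STOC-ADMM on the sigmoid loss approach the best classifier when the batch size stays bounded?}
\item[2)] \emph{Given $n$ samples, which batch size gives the smallest test error, and how small is that error?}
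\end{itemize}

We answer both for one pass over the data and weak regularization. Our contributions are the following:
\begin{itemize}
\item[1)] We find the order of $\|x_T\|$ for each batch size. We deduce the $O(1/T)$ stationarity rate and a vanishing excess test error, with no growth condition on $M$ (Theorem~\ref{th:1}).
\item[2)] We bound the excess test error of the averaged iterate by $M/(\tau n)+(\tau d^2/(Mn))^{2/3}$, up to a dimension-free constant (Theorem~\ref{th:2}).
\item[3)] We prove that this bound is tight at every batch size (Theorem~\ref{th:3}).
\item[4)] We conclude that the best batch size has order $\tau d^{4/5}n^{1/5}$. With it, the unchanged iteration followed by averaging is minimax optimal among all learning rules (Theorem~\ref{th:4}).
\end{itemize}
Table~\ref{tab:1} places the result among earlier ones. The exponent $4/5$ is Horowitz's. What is new is that a fixed-step method reaches it globally by generating its own bandwidth, together with the exact dependence on $M$.

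\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm and take $d\ge2$. The unit vector $v$ is the normal of the optimal halfspace, and $P=I-vv^\top$. We decompose
\[
 a=sv+z,\qquad x=\alpha v+w,\qquad z=Pa,\quad w=Px,
\]
and put
\[
 N=(1+\|x\|^2)^{1/2},\qquad Q=(1+\|w\|^2)/N^3 .
\]
A subscript $t$ means evaluation at the iterate $x_t$. The function $K(u)=\exp(u)/(1+\exp(u))^2$ is an even probability density with $K(u)\le\exp(-|u|)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constant $L$ of our assumptions and may change between occurrences. Sums $\sum_t$ run over $0\le t<T$, and maxima over $0\le t\le T$.

\section{Mini-batch Stochastic ADMM with the Sigmoid Loss}
This section recalls the algorithm and describes its individual iterates. We write \eqref{eq:prob} with the constraint $Ax-y=0$ and the augmented Lagrangian
\[
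 \mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\lambda^\top(Ax-y)+\frac\rho2\|Ax-y\|^2 .
\]
Algorithm~\ref{alg:1} is the inexact Uzawa form of STOC-ADMM, which is the form implemented in \cite{huang}. Our step $\tau$ is the ratio $\eta/r$ of that paper. The $n=MT$ samples are i.i.d., and each is used once. The minimizer in step~4 is chosen as a measurable function of $(x_t,\lambda_t)$.

\begin{algorithm}[htb]
\caption{STOC-ADMM \cite{huang} on the Sigmoid Loss}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T$, $M$, $\tau>0$, $\rho>0$, $x_0$, $\lambda_0$;
\FOR{$t=0,1,\ldots,T-1$}
\STATE Take a batch $\mathcal I_t$ of $M$ unused samples and set $G_t=-\frac1M\sum_{i\in\mathcal I_t}b_iK(a_i^\top x_t)a_i$;
\STATE $y_{t+1}\in\arg\min_y\mathcal L_\rho(x_t,y,\lambda_t)$;
\STATE $x_{t+1}=x_t-\tau\big[G_t+\rho A^\top(Ax_t-y_{t+1})-A^\top\lambda_t\big]$;
\STATE $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}-y_{t+1})$;
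\ENDFOR
\STATE {\bfseries Output:} $\hat x=x_T$, or $\hat x$ drawn uniformly from $x_1,\ldots,x_T$.
\end{algorithmic}
\end{algorithm}

The behavior of the algorithm is governed by a time horizon $S$, a noise level $\gamma$ and a length $R$:
\begin{equation}\label{eq:R}
 S=\tau T,\qquad \gamma=\frac{\tau d}{M},\qquad R=S^{1/4}+(\gamma S)^{1/3}.
\end{equation}

\subsection{Convergence Analysis of STOC-ADMM at Each Batch Size}
Fix $L\ge1$. We make the following assumptions.

\begin{assumption}\label{as:1}
(i) For all orthonormal $e,e'$, the pair $(e^\top a,e'^\top a)$ has a density that is at least $1/L$ on the disc of radius $1/L$ about the origin.
(ii) For all unit vectors $e,e'$ and all $u>0$,
\[
 \E\big[(1+(e'^\top a)^8)\one\{|e^\top a|\le u\}\big]\le L\min(u,1).
\]
(iii) Given $z$, the variable $s$ has an $L$-Lipschitz density $p(\cdot|z)\le L$.
\end{assumption}

\begin{assumption}\label{as:2}
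There is a function $\kappa$ with values in $[1/L,L]$ such that $m(a)=\E[b\mid a]$ satisfies
\[
 s\,m(a)\ge0,\qquad |m(a)-\kappa(z)s|\le Ls^2 .
\]
\end{assumption}

\begin{assumption}\label{as:3}
The function $g$ is Lipschitz, and $|g(y+Ax)-g(y)|\le\mu\|x\|$ for all $x,y$. Moreover, $\tau\le L$ and $\gamma\le L$.
\end{assumption}

Assumption~\ref{as:1}(i) is taken from \cite{dktz}. Assumptions~\ref{as:1}(iii) and~\ref{as:2} are second-order conditions of the kind used in \cite{horowitz92}. The slope $\kappa(z)$ is unknown and may be discontinuous. Far from the boundary, only the sign of $m$ is restricted. Assumption~\ref{as:3} needs neither convexity of $g$ nor a rank condition on $A$. Since $L$ is arbitrary, any fixed $d$, $\tau$ and $M$ are allowed.

Our results hold when
\begin{equation}\label{eq:omega}
 \omega=\frac{1+\|x_0\|+\mu S}{R}
\end{equation}
is below a constant. This means that the run is long enough to forget its starting point, and that the regularization strength $\mu$ is small compared with $R/S$.

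\begin{definition}\label{def:1}
The excess test error of a classifier $\psi:\mathbb R^d\to\{-1,+1\}$ is
\[
 \cE(\psi)=\Prob(\psi(a)\ne b)-\Prob(\sign(s)\ne b),
\]
and $\cE(x)$ refers to $\psi(a)=\sign(a^\top x)$.

We write $X=O_P(r)$ if, for each $\delta>0$, there are $C,\omega_0>0$ depending only on $(L,\delta)$ such that $\Prob(\|X\|>Cr)\le\delta$ whenever Assumptions~\ref{as:1}--\ref{as:3} hold and $\omega\le\omega_0$. We write $X=o_P(r)$ if $C$ can be any prescribed positive number, with $\omega_0$ depending on it as well.
\end{definition}

All such statements are thus uniform in $d$, $M$, $T$, $\tau$, $\rho$, $A$ and the distribution. Let $h(x)=-\nabla f(x)=\E[m(a)K(a^\top x)a]$, and let $\E_t$ be the expectation given the batches $\mathcal I_0,\ldots,\mathcal I_{t-1}$.

\begin{lemma}\label{lem:1}
The increments $\Delta_t=x_{t+1}-x_t$ of Algorithm~\ref{alg:1} satisfy
\[
 \Delta_t=\tau(h_t+\zeta_t)+\xi_t,\qquad \xi_t=-\tau(G_t+h_t),
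\]
where $\E_t\xi_t=0$, the vector $\zeta_t$ is determined by the earlier batches, and $\|\zeta_t\|\le\mu$.
\end{lemma}

Appendix~\ref{app:l1} contains the proof. This is the only property of the splitting that we use, and it holds for every $\rho>0$. For $g=0$ the algorithm is mini-batch SGD. Next, we describe the field $h$ on the whole space. Define
\[
 W=\E[\kappa(z)p(0|z)zz^\top],\qquad \beta(x)=\alpha|\alpha|Ph(x)+Ww .
\]

\begin{lemma}\label{lem:2}
We have $cP\preceq W\preceq CP$, and for every $x$:
\begin{itemize}
\item[(a)] $\|h(x)\|\le C/N$, $\E[K(a^\top x)s^2]\le CQ$, and $cd/N\le\E[K(a^\top x)^2\|a\|^2]\le Cd/N$;
\item[(b)] $cQ\le v^\top h(x)\le CQ$;
\item[(c)] $|x^\top h(x)|\le C(N^{-2}+Q)$;
\item[(d)] $\|\beta(x)\|\le CN^2Q$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:l2}. Part (b) says that the loss always pushes $x$ along $v$. The same idea drives the perceptron bound \cite{novikoff} and the proximity function of \cite{zsa,zhangli}. Here the speed $Q$ of this push also bounds the whole error of linearizing the field, by part (d). So the accumulated error is controlled by the distance travelled, and no separate local phase is needed.

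\begin{lemma}\label{lem:3}
If $\omega\le1$, then $\E N_t^8\le CR^8$ for $t\le T$, and $\Prob(\max_tN_t>\Lambda R)\le C\Lambda^{-8}$ for $\Lambda>0$. Moreover,
\begin{gather*}
 \E\sum_t\tau Q_t\le CR,\\
 \E\sum_t\|\Delta_t\|^2\le CR^2,\qquad \E\sum_t\frac{\tau\gamma}{N_t}\le CR^2 .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:4}
(a) The quantities $\max_t\|w_t\|$, $\max_t(-\alpha_t)_+$ and $\max_{j\le t}(\alpha_j-\alpha_t)$ are $o_P(R)$.

(b) For each $\delta\in(0,1/4]$ there are $\Lambda,\omega_0>0$, depending only on $(L,\delta)$, such that if $\omega\le\omega_0$, then with probability at least $1-\delta$,
\[
 R/\Lambda\le\alpha_t\le N_t\le\Lambda R\quad\text{for all }t\in[\delta T,T].
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:l3} and~\ref{app:l4}. They show that the algorithm spends most of its time at bandwidth of order $1/R$. Intuitively, the mean gradient increases $N$ at speed $N^{-3}$ and the gradient noise increases it at speed $\gamma N^{-2}$. These two effects give the two terms of $R$.

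\begin{theorem}\label{th:1}
For either output $\hat x$ of Algorithm~\ref{alg:1}, both $\|\hat x\|/R$ and $R/\|\hat x\|$ are $O_P(1)$, and
\begin{align*}
 \operatorname{dist}\big(0,\partial F(\hat x)\big)^2&=O_P\Big(\frac1{\tau T}\Big),\\
 \cE(\hat x)&=O_P\Big(\frac1{\tau T}+\frac\gamma R\Big),
\end{align*}
where $\partial F$ is the Clarke subdifferential.
\end{theorem}

Appendix~\ref{app:t1} gives the proof. Theorem~\ref{th:1} answers the first question. For fixed $d$, $\tau$ and $M$, the norm grows like $T^{1/3}$, the stationarity rate is $O(1/T)$, and the excess test error is $O(T^{-1/3})$. A small gradient alone says little for this loss, because $\|\nabla f\|\le C/N$ everywhere. We therefore concentrate on the test error from now on.

\section{Averaged Mini-batch STOC-ADMM}
In this section we keep the iteration unchanged and return the usual average
\[
 \bar x=\frac1T\sum_{t=0}^{T-1}x_t .
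\]

\subsection{Convergence Analysis of Averaged STOC-ADMM}
As in Polyak and Juditsky \cite{polyak}, we sum the recursion to express the average through the noise. Our iterates do not settle at a finite point, and the curvature transverse to $v$ decays like $W/\alpha^2$. We therefore weight the recursion by $\alpha_t|\alpha_t|$ before summing.

\begin{lemma}\label{lem:5}
Let $Y=\sum_t\alpha_t|\alpha_t|P\xi_t$. Then
\[
 S\,W\bar x=Y+\sum_t\tau\beta(x_t)+o_P(R^3).
\]
If $\omega\le1$, then $\E\|Y\|^2\le C\gamma SR^3\le CR^6$ and $\E\|Y\|^4\le CR^{12}$.
\end{lemma}

The proof is in Appendix~\ref{app:l5}. By Lemmas~\ref{lem:2}(d) and~\ref{lem:3}, the right-hand side is $O_P(R^3)$. This leads to our main upper bound.

\begin{theorem}\label{th:2}
The averaged iterate satisfies $\cE(\bar x)=O_P(\Gamma)$, where
\begin{equation}\label{eq:Gamma}
 \Gamma=\frac{M}{\tau n}+\Big(\frac{\tau d^2}{Mn}\Big)^{2/3}.
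\end{equation}
In particular, if $M\asymp\tau d^{4/5}n^{1/5}$, then
\[
 \cE(\bar x)=O_P\big((d/n)^{4/5}\big).
\]
\end{theorem}

Appendix~\ref{app:t2} gives the proof. At the stated batch size, $R\asymp(n/d)^{1/5}$, so $1/R$ is the classical optimal bandwidth. The condition on $\omega$ then asks that $n/d$ exceed a constant, and that $\|x_0\|(d/n)^{1/5}$ and $\mu(n/d)^{3/5}$ be small. With $\tau=1$, the method uses $n$ sample gradients and $O((n/d)^{4/5})$ ADMM updates.

\section{Optimal Mini-batch Size}
An upper bound alone does not identify the best batch size. In this section we show that neither term of \eqref{eq:Gamma} can be improved.

\subsection{Lower Bound Analysis}
Let $\chi(u)=\frac12\max(-1,\min(1,u))$, and write $a^{(j)}$ for the coordinates of $a$. For $\iota\in\{0,1\}$, let $\mathcal D_\iota$ be the distribution with $a\sim\mathcal N(0,I_d)$ and
\[
 m(a)=\chi(a^{(1)})+\iota\,\sign(a^{(2)})\,\chi(a^{(1)})^2 .
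\]
Both satisfy Assumptions~\ref{as:1} and~\ref{as:2}, with $s=a^{(1)}$ and $\kappa=1/2$, once $L$ exceeds an absolute constant $L_0$.

\begin{theorem}\label{th:3}
For $L\ge L_0$ there are $c,\omega_0>0$, depending only on $L$, with the following property. For every $d\ge2$ and all $A$, $g$ and inputs of Algorithm~\ref{alg:1} that satisfy Assumption~\ref{as:3} and $\omega\le\omega_0$, at least one of $\mathcal D_0,\mathcal D_1$ gives
\[
 \Prob\big(\cE(\bar x)\ge c\,\Gamma\big)\ge c .
\]
\end{theorem}

The proof is in Appendix~\ref{app:t3}. A batch that is too large keeps the sigmoid wide, and the asymmetry of $\mathcal D_1$ biases the direction. A batch that is too small makes the sigmoid narrow, so that few samples contribute and the variance under $\mathcal D_0$ dominates.

\begin{theorem}\label{th:4}
There are absolute constants $L,c>0$ such that, for $n\ge d\ge2$ and any rule that learns a classifier $\hat\psi$ from $n$ samples, some distribution satisfying Assumptions~\ref{as:1} and~\ref{as:2} gives
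\[
 \Prob\big(\cE(\hat\psi)\ge c(d/n)^{4/5}\big)\ge1/2 .
\]
\end{theorem}

Bounds of this type are known for parameter estimation \cite{horowitz93,feng}. Appendix~\ref{app:t4} gives a short proof for our class of distributions and for arbitrary classifiers. Table~\ref{tab:2} collects the consequences. The choice $M\asymp T$ suggested by the stationarity analysis gives excess test error $n^{-1/2}$, which is worse than the error at $M=1$.

\begin{table}
\centering
\caption{Orders after one pass over $n$ samples, for fixed $d$ and $\tau$. The last column is exact in the worst case.}\label{tab:2}
\begin{tabular}{|c|c|c|c|}
\hline
$M$ & $\|x_T\|$ & Upper bound on $\cE(x_T)$ & $\cE(\bar x)$\\ \hline
$1$ & $n^{1/3}$ & $n^{-1/3}$ & $n^{-2/3}$\\ \hline
$n^{1/5}$ & $n^{1/5}$ & $n^{-2/5}$ & $n^{-4/5}$\\ \hline
$n^{3/7}$ & $n^{1/7}$ & $n^{-4/7}$ & $n^{-4/7}$\\ \hline
$n^{1/2}$ & $n^{1/8}$ & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
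\end{tabular}
\end{table}

\section{Examples}
We report no new experiments. This section instead checks the assumptions on the models that motivated the question.

\subsection{Simulated Data}
Let $a\sim\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/B,B]$. Assumption~\ref{as:1}(i) is immediate. Part (ii) holds because $e'^\top a$ is a bounded multiple of $e^\top a$ plus an independent Gaussian of variance at most $B$. Part (iii) holds because $s$ given $z$ is Gaussian with variance at least $1/B$.

Let $b=\sign(s+\varsigma(z)\epsilon)$, where $\varsigma(z)\in[1/B,B]$ and $\epsilon$ is independent of $a$. Suppose that $\epsilon$ has median zero and a Lipschitz density $p_\epsilon$ with $p_\epsilon(0)>0$. Taylor's formula gives Assumption~\ref{as:2} with $\kappa(z)=2p_\epsilon(0)/\varsigma(z)$. The resulting $L$ does not depend on $d$.

This includes the overlapping group lasso simulation of \cite{huang}, where $\Sigma=I$, $\epsilon$ is standard normal and $\varsigma$ is constant. It does not include their graph-guided simulation, whose label noise has a nonzero median.

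\subsection{Structured Regularizers}
For the graph-guided penalty $\nu\|Ax\|_1$, where $A$ has $q$ rows, we may take $\mu=\nu\sqrt q\|A\|$. For $\nu$ times the sum of the row and column norms of a $k\times k$ matrix, with $A=[I;I]$, we may take $\mu=2\nu\sqrt k$. The values $k=20$ and $\nu=10^{-5}$ of \cite{huang} give $\mu<10^{-4}$. Our constants are not explicit, so we make no numerical claim about their curves.

\section{Conclusion}
On the sigmoid loss with noisy labels, the mini-batch size of fixed-step STOC-ADMM selects a smoothing bandwidth through the growth of the iterates. We have found the exact worst-case order of the excess test error of the averaged iterate at each batch size. Bounded batches are consistent, and batches of order $\tau d^{4/5}n^{1/5}$ are minimax optimal.

The analysis covers one pass over the data and a regularizer that is weak in the sense of \eqref{eq:omega}. It does not cover repeated passes, or a fixed regularizer as $T\to\infty$. We leave these two regimes open.

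\onecolumn
\appendices

\section{Convergence Analysis of STOC-ADMM at Each Batch Size}
Whenever iterates are involved we assume $\omega\le1$, so $R\ge1/\omega\ge1$. At least one of the two terms of $R$ in \eqref{eq:R} is $R/2$ or more. Hence
\begin{equation}\label{eq:scales}
 S\le R^4,\quad \gamma S\le R^3,\quad \mu S\le\omega R,\quad
 S\ge\tfrac1{16}\min(R^4,R^3/\gamma)\ge cR^3,\quad
 \mu\le16(R^{-3}+\gamma R^{-2})\le C .
\end{equation}
We also use $N^{-3}\le Q\le N^{-1}$. Assumption~\ref{as:2} and $|m|\le1$ give
\begin{equation}\label{eq:m}
 |m(a)|\le2L|s|\ \text{ for all }a,\qquad |m(a)|\ge\frac{|s|}{2L}\ \text{ if }|s|\le\frac1{2L^2}.
\end{equation}
Since $sm(a)\ge0$, we have $\cE(\psi)=\E[|m(a)|\one\{\psi(a)\ne\sign(s)\}]$. It follows that
\begin{equation}\label{eq:risk}
 \cE(x)\le C\frac{\|w\|^2}{\alpha^2}\ \text{ if }\alpha>0,\qquad \cE(x)\ge c\frac{\|w\|^2}{\|x\|^2}\ \text{ if }x\ne0 .
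\end{equation}
For the first bound, the signs of $a^\top x=\alpha s+w^\top z$ and $s$ can differ only if $|s|\le|w^\top z|/\alpha$. We integrate $2L|s|p(s|z)$ over this interval and use $\E(w^\top z)^2\le C\|w\|^2$. For the second, let $\theta$ be the angle between $x$ and $v$. In a plane containing both vectors, the signs differ on a sector of opening $\theta$ bounded by the line $s=0$. Assumption~\ref{as:1}(i) and \eqref{eq:m} give $\cE(x)\ge c\int_0^\theta\sin u\,du\ge c\sin^2\theta$.

\subsection{Proof of Lemma 1}\label{app:l1}
\begin{proof}
Put $u_t=\rho(Ax_t-y_{t+1})-\lambda_t$ and $\zeta_t=-A^\top u_t$. Neither depends on $\mathcal I_t$, and step~5 is the stated recursion. For a unit vector $e$ and $\ell>0$, compare the minimizer $y_{t+1}$ in step~4 with $y_{t+1}+\ell Ae$. This gives
\[
 \ell\,u_t^\top Ae\le g(y_{t+1}+\ell Ae)-g(y_{t+1})+\frac{\rho\ell^2}2\|Ae\|^2\le\mu\ell+\frac{\rho\ell^2}2\|Ae\|^2 .
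\]
Dividing by $\ell$ and letting $\ell\to0$, we obtain $\|\zeta_t\|\le\mu$.
\end{proof}

\subsection{Proof of Lemma 2}\label{app:l2}
\begin{proof}
Let $e=x/\|x\|$, or $e=v$ if $x=0$. Split the space according to the integer part of $|a^\top x|$ and apply Assumption~\ref{as:1}(ii). For every unit vector $e''$,
\begin{equation}\label{eq:slab}
 \E\big[\exp(-|a^\top x|/2)(1+(e''^\top a)^8)\big]\le L\sum_{j\ge1}\exp\Big(-\frac{j-1}2\Big)\min\Big(\frac j{\|x\|},1\Big)\le\frac CN .
\end{equation}
This gives $\|h\|\le C/N$ and $|x^\top h|\le C/N$. Summing over a basis gives $\E[K(a^\top x)^2\|a\|^2]\le Cd/N$.

Write $v=e\cos\theta+e'\sin\theta$, with a unit vector $e'\perp e$ and $\theta\in[0,\pi]$. Since $\|w\|=\|x\|\sin\theta$,
\begin{equation}\label{eq:Q}
 Q=N^{-3}\cos^2\theta+N^{-1}\sin^2\theta .
\end{equation}
From $N^2(e^\top a)^2=(e^\top a)^2+(x^\top a)^2$ and \eqref{eq:slab}, we get $\E[K(a^\top x)(e^\top a)^2]\le CN^{-3}$. Also $\E[K(a^\top x)(e'^\top a)^2]\le C/N$. Hence $\E[K(a^\top x)s^2]\le CQ$, and \eqref{eq:m} gives $v^\top h\le CQ$.

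For the lower bounds, let $\ell=1/(4L^2)$ and consider the rectangle $|e^\top a|\le\ell/N$, $|e'^\top a|\le\ell$. On it, the density is at least $1/L$, $K(a^\top x)\ge K(1)$, and $sm(a)\ge s^2/(2L)$. Outside it, $sm(a)\ge0$. By \eqref{eq:Q},
\[
 v^\top h=\E[K(a^\top x)\,s\,m(a)]\ge c\int_{-\ell/N}^{\ell/N}\int_{-\ell}^{\ell}(u\cos\theta+u'\sin\theta)^2\,du'\,du\ge cQ .
\]
The same rectangle, with any unit $e''\perp e$ in place of $e'$, gives $\E[K(a^\top x)^2(e''^\top a)^2]\ge c/N$. Summing over $d-1\ge d/2$ orthonormal directions completes (a) and (b).

For a unit $e''\perp v$, Assumption~\ref{as:1}(iii) and then (i) give
\[
 \E[p(0|z)(e''^\top z)^2]=\lim_{u\downarrow0}\frac1{2u}\E\big[(e''^\top z)^2\one\{|s|\le u\}\big]\ge c .
\]
The left side is at most $C$, and $\kappa\in[1/L,L]$. Thus $cP\preceq W\preceq CP$.

It remains to prove (c) and (d). If $|\alpha|\le N/2$, then $Q\ge3/(4N)$, and both follow from $|x^\top h|+\|h\|\le C/N$. Suppose that $|\alpha|>N/2$. Assumptions~\ref{as:1}(iii) and~\ref{as:2} give
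\[
 m(sv+z)\,p(s|z)=\kappa(z)p(0|z)s+\varrho(s,z),\qquad|\varrho(s,z)|\le2L^2s^2 .
\]
Condition on $z$ and substitute $u=\alpha s+w^\top z$. Since $\int K=1$ and $\int uK(u)\,du=0$,
\begin{align}
 x^\top h&=\frac{\E[\kappa(z)p(0|z)]}{\alpha|\alpha|}\int u^2K(u)\,du+\frac1{|\alpha|}\E\int uK(u)\,\varrho\Big(\frac{u-w^\top z}\alpha,z\Big)du,\nonumber\\
 \beta(x)&=\alpha\,\E\Big[z\int K(u)\,\varrho\Big(\frac{u-w^\top z}\alpha,z\Big)du\Big].\label{eq:beta}
\end{align}
The first line is at most $C\alpha^{-2}+C(1+\|w\|^2)|\alpha|^{-3}$ in absolute value, which proves (c). For any unit $e''$, the second line gives
\[
 |e''^\top\beta(x)|\le\frac C{|\alpha|}\E\big[|e''^\top z|(1+(w^\top z)^2)\big]\le\frac{C(1+\|w\|^2)}{N}=CN^2Q .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma 3}\label{app:l3}
\begin{proof}
We first collect bounds on one increment. Independence within the batch gives
\[
 \E_t\|\xi_t\|^2=\frac{\tau^2}M\big(\E_t[K(a^\top x_t)^2\|a\|^2]-\|h_t\|^2\big),
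\]
where $a$ is a fresh sample. The same identity holds after any orthogonal projection. By Lemma~\ref{lem:2}(a),
\begin{equation}\label{eq:var}
 \frac{c\tau\gamma}{N_t}-\frac{C\tau}{N_t^2}\le\E_t\|\xi_t\|^2\le\frac{C\tau\gamma}{N_t},\qquad \E_t(v^\top\xi_t)^2\le C\tau Q_t .
\end{equation}
The mean of $M$ centered i.i.d.\ real variables has $L^8$ norm at most $CM^{-1/2}$ times that of one variable (the Marcinkiewicz--Zygmund inequality). So each coordinate of $\xi_t$ has conditional $L^8$ norm at most $C\tau/\sqrt M$. Minkowski's inequality, applied to $\|\xi_t\|^2$, gives
\begin{equation}\label{eq:high}
 \E_t\|\xi_t\|^k\le C(\tau\gamma)^{k/2}\le C\tau\gamma,\qquad2\le k\le8 .
\end{equation}
Consequently,
\begin{equation}\label{eq:Delta}
 \E_t\|\Delta_t\|^2\le C\tau\big(N_t^{-2}+\gamma N_t^{-1}+\mu\big),\qquad
 \E_t\|\Delta_t\|^k\le C\tau\big(N_t^{-k}+\gamma+\mu\big)\quad(2\le k\le8).
\end{equation}
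Since $|u|K(u)\le1$, we also have $|x_t^\top\Delta_t|\le\tau(1+\mu N_t)$ on every sample path.

By Lemma~\ref{lem:2}(b,c), there is a constant $c_1$ such that $(x-c_1v)^\top h(x)\le CN^{-2}$ for all $x$. Put $V_t=1+\|x_t-c_1v\|^2$, so that $cN_t^2\le V_t\le CN_t^2$. We have $V_{t+1}-V_t=2(x_t-c_1v)^\top\Delta_t+\|\Delta_t\|^2$. The preceding bounds give
\[
 \E_t[V_{t+1}-V_t]\le C\tau\big(N_t^{-2}+\gamma N_t^{-1}+\mu N_t\big),\qquad
 \E_t|V_{t+1}-V_t|^j\le C\tau(1+\mu N_t^j)\quad(j=2,3,4).
\]
Expand $V_{t+1}^4$, and use $\tau=S/T$, \eqref{eq:scales} and Young's inequality:
\[
 \E_tV_{t+1}^4-V_t^4\le C\tau\big(N_t^4+\gamma N_t^5+\mu N_t^7\big)
 \le\frac CT\big(R^4N_t^4+R^3N_t^5+RN_t^7\big)\le\frac{C}T\big(R^8+V_t^4\big).
\]
Thus $(1+C/T)^{-t}(R^8+V_t^4)$ is a nonnegative supermartingale with initial value at most $CR^8$. This gives the moment bound, and its maximal inequality gives the tail bound.

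Next, Lemma~\ref{lem:2}(b) yields $\E\alpha_T-\alpha_0\ge c\,\E\sum_t\tau Q_t-\mu S$, so $\E\sum_t\tau Q_t\le CR$. Since $N^{-2}\le R^{-2}+RN^{-3}\le R^{-2}+RQ$, it follows that $\E\sum_t\tau N_t^{-2}\le CR^2$. By Lemma~\ref{lem:2}(c),
\[
 \E\sum_t\|\Delta_t\|^2=\E\|x_T\|^2-\|x_0\|^2-2\E\sum_t\tau x_t^\top(h_t+\zeta_t)\le CR^2 .
\]
Finally, $\E_t\|\Delta_t\|^2\ge\E_t\|\xi_t\|^2$, and the lower bound in \eqref{eq:var} gives $\E\sum_t\tau\gamma/N_t\le CR^2$.
\end{proof}

\subsection{Proof of Lemma 4}\label{app:l4}
\begin{proof}
(a) Let $Z_t=\sum_{j<t}v^\top\xi_j$. By Doob's inequality, \eqref{eq:var} and Lemma~\ref{lem:3}, $\E\max_tZ_t^2\le CR\le C\omega R^2$. Since $v^\top h\ge0$, for $j\le t$ we have
\[
 \alpha_j-\alpha_t\le\mu S+2\max_i|Z_i|=o_P(R).
\]
Together with $|\alpha_0|\le\omega R$, this proves both claims about $\alpha$.

For $w$, we use the elementary inequality
\begin{equation}\label{eq:four}
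 \|u+u'\|^4\le\|u\|^4+4\|u\|^2u^\top u'+8\|u\|^2\|u'\|^2+3\|u'\|^4 .
\end{equation}
Fix $\Lambda\ge1$ and $\vartheta\in(0,1)$. Let $\sigma$ be the first time at which $N_t>\Lambda R$ or $\alpha_t<-\vartheta R$, with $\sigma=T$ if there is none. For $t<\sigma$, Lemma~\ref{lem:2}(b,c) gives
\[
 w_t^\top h_t=x_t^\top h_t-\alpha_tv^\top h_t\le C\big(N_t^{-2}+Q_t+\vartheta RQ_t\big).
\]
Apply \eqref{eq:four} to $w_{t+1}=w_t+P\Delta_t$, and use \eqref{eq:Delta} and $\|w_t\|^2\le\min(N_t^2,N_t^3Q_t)$. For $t<\sigma$ this yields
\[
 \E_t\|w_{t+1}\|^4-\|w_t\|^4\le C\Lambda^3\tau\big(R^2(1+\vartheta R)Q_t+R^3\mu+\gamma\big).
\]
By Lemma~\ref{lem:3} and \eqref{eq:scales}, the expected sum of the right side over $t$ is at most $C\Lambda^3(\vartheta+\omega)R^4$. Also $\|w_0\|\le\omega R$. Stop at $\sigma$ or when $\|w_t\|$ first exceeds $\vartheta^{1/8}R$, whichever comes earlier. Markov's inequality gives
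\[
 \Prob\Big(\max_{t\le\sigma}\|w_t\|>\vartheta^{1/8}R\Big)\le C\Lambda^3(\vartheta+\omega)\vartheta^{-1/2}.
\]
Choose $\Lambda$ large, then $\vartheta$ small, then $\omega$ small. This probability, $\Prob(\sigma<T)$ and $\vartheta^{1/8}$ all become as small as desired.

(b) Let $\ell\in(0,1)$. If $N_t\le\ell R$, then $1\le\ell R^3Q_t$ and $1\le\ell R/N_t$. By Lemma~\ref{lem:3} and \eqref{eq:scales},
\[
 \E\sum_t\tau\one\{N_t\le\ell R\}\le C\ell\min(R^4,R^3/\gamma)\le C\ell S .
\]
Take $\ell$ to be a small multiple of $\delta^2$. With probability at least $1-\delta/3$, at most $\delta T$ indices $t<T$ have $N_t\le\ell R$. Then some $t_0\le\delta T$ has $N_{t_0}>\ell R$.

By (a), for small $\omega$ the following hold for all $j\le t$ with probability at least $1-\delta/3$:
\[
 1+\|w_t\|\le\ell R/4,\qquad\alpha_t\ge-\ell R/4,\qquad\alpha_t\ge\alpha_j-\ell R/4 .
\]
The first two inequalities force $\alpha_{t_0}>3\ell R/4$. The third gives $\alpha_t>\ell R/2$ for all $t\ge t_0$. Lemma~\ref{lem:3} supplies the upper bound on $N_t$ with probability at least $1-\delta/3$.
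\end{proof}

\subsection{Proof of Theorem 1}\label{app:t1}
\begin{proof}
Fix $\delta\in(0,1/4]$ and take $\Lambda$ from Lemma~\ref{lem:4}(b). In this proof, constants may also depend on $\delta$. For $\vartheta\in(0,1)$, let
\[
 \mathcal G=\{x:\ R/\Lambda\le\alpha\le N\le\Lambda R,\ \|w\|\le\vartheta R\}.
\]
On $\mathcal G$ we have $Ph=(\beta-Ww)/\alpha^2$. By Lemma~\ref{lem:2}, with constants independent of $\vartheta$,
\begin{equation}\label{eq:local}
 w^\top h\le-\frac{c\|w\|^2}{R^2}+\frac{C\|w\|(1+\|w\|^2)}{R^3},\qquad
 \|h\|\le C\Big(\frac{\|w\|}{R^2}+\frac1{R^3}\Big).
\end{equation}
Fix $\vartheta$ so small that the cubic term is at most half of the negative term in absolute value. For $x_t\in\mathcal G$ and small $\omega$,
\begin{align*}
 \E_t\|w_{t+1}\|^2&\le\|w_t\|^2+2\tau w_t^\top(h_t+\zeta_t)+2\tau^2(\|h_t\|^2+\mu^2)+C\tau\gamma/R\\
 &\le(1-c\tau R^{-2})\|w_t\|^2+C\tau\big(R^{-4}+\mu^2R^2+\gamma/R\big).
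\end{align*}
Here we applied Young's inequality to $\|w_t\|(R^{-3}+\mu)$, and absorbed $\tau^2\|w_t\|^2R^{-4}$ using $R\ge1/\omega$. By \eqref{eq:scales}, $\mu^2R^2\le C(R^{-4}+\gamma/R)$.

Let $t_1=\lceil\delta T\rceil$, and let $J_t$ be the indicator that $x_j\in\mathcal G$ for all $t_1\le j\le t$. Multiply the recursion by $J_t\ge J_{t+1}$ and iterate. For $t\ge2\delta T$ we have $\tau(t-t_1)\ge\delta S-\tau\ge cR^3$, so
\[
 \E[\|w_t\|^2J_t]\le R^2\exp(-cR)+C(R^{-2}+\gamma R)\le C(R^{-2}+\gamma R).
\]
Lemma~\ref{lem:4} gives $\Prob(J_t=0)\le2\delta$ for small $\omega$. Thus, for each such $t$, with probability at least $1-3\delta$ we have $x_t\in\mathcal G$ and $\|w_t\|^2\le C(R^{-2}+\gamma R)$. On this event, \eqref{eq:risk}, \eqref{eq:local} and \eqref{eq:scales} give
\[
 \cE(x_t)\le C(R^{-4}+\gamma/R)\le C(1/S+\gamma/R),\qquad\|h_t\|^2\le C(R^{-6}+\gamma R^{-3})\le C/S .
\]
The function $g(A\,\cdot)$ is $\mu$-Lipschitz, so $\operatorname{dist}(0,\partial F(x_t))\le\|h_t\|+\mu$. Also $\mu^2\le R^2/S^2\le C/S$. The index of either output is independent of the samples, and is at least $2\delta T$ with probability at least $1-2\delta$. Since $\delta$ is arbitrary, the theorem follows.
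\end{proof}

\section{Convergence Analysis of Averaged STOC-ADMM}

\subsection{Proof of Lemma 5}\label{app:l5}
\begin{proof}
Put $\phi_t=\alpha_t|\alpha_t|$ and $N_*=\max_tN_t=O_P(R)$. Multiply the recursion of Lemma~\ref{lem:1} by $\phi_tP$ and sum over $t$. Since $Ww_t=Wx_t$,
\[
 SW\bar x=Y+\sum_t\tau\beta(x_t)+\sum_t\tau\phi_tP\zeta_t-\sum_t\phi_t(w_{t+1}-w_t).
\]
The third term has norm at most $\mu SN_*^2=o_P(R^3)$. Summation by parts gives
\[
 \sum_t\phi_t(w_{t+1}-w_t)=\phi_Tw_T-\phi_0w_0-\sum_t(\phi_{t+1}-\phi_t)w_{t+1}.
\]
The boundary terms are $o_P(R^3)$ by Lemma~\ref{lem:4}(a).

Let $\Delta_t^\alpha=v^\top\Delta_t$. The derivative of $u|u|$ is $2$-Lipschitz, so $\big|\phi_{t+1}-\phi_t-2|\alpha_t|\Delta^\alpha_t\big|\le(\Delta_t^\alpha)^2$. Therefore
\[
 \big\|(\phi_{t+1}-\phi_t)w_{t+1}-2|\alpha_t|\Delta_t^\alpha w_t\big\|\le3N_*|\Delta_t^\alpha|\,\|\Delta_t\| .
\]
Lemma~\ref{lem:2}(b), \eqref{eq:var} and Lemma~\ref{lem:3} give $\E\sum_t(\Delta_t^\alpha)^2\le C\E\sum_t\tau(Q_t+\mu)\le CR$. By the Cauchy--Schwarz inequality, $\E\sum_t|\Delta_t^\alpha|\|\Delta_t\|\le CR^{3/2}$. These errors therefore sum to $O_P(R^{5/2})$, which is $o_P(R^3)$.

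It remains to bound $\sum_t|\alpha_t|\Delta_t^\alpha w_t$. For $\vartheta>0$, put $U_t=|\alpha_t|w_t\one\{|\alpha_t|\|w_t\|\le\vartheta R^2\}$. Separating $\Delta^\alpha_t$ into its conditional mean and its martingale part gives
\[
 \E\Big\|\sum_tU_t\Delta_t^\alpha\Big\|\le\vartheta R^2\Big(C\E\sum_t\tau Q_t+\mu S+\Big(\E\sum_t(v^\top\xi_t)^2\Big)^{1/2}\Big)\le C\vartheta R^3 .
\]
Since $\max_t|\alpha_t|\|w_t\|=o_P(R^2)$, the truncation is inactive with probability tending to one as $\omega\to0$. As $\vartheta$ is arbitrary, the sum is $o_P(R^3)$. This proves the expansion.

By \eqref{eq:var} and Lemma~\ref{lem:3}, $\E\|Y\|^2\le C\sum_t\tau\gamma\,\E N_t^3\le C\gamma SR^3\le CR^6$. For the partial sums $Y_t=\sum_{j<t}\phi_jP\xi_j$, the bounds \eqref{eq:four}, \eqref{eq:var} and \eqref{eq:high} give
\[
 \E\|Y_{t+1}\|^4\le\E\|Y_t\|^4+C\tau\gamma\,\E\big[\|Y_t\|^2N_t^3+N_t^8\big].
\]
Hence $\Upsilon=\max_t\E\|Y_t\|^4$ is finite and satisfies $\Upsilon\le C\gamma S(R^3\sqrt\Upsilon+R^8)\le C(R^6\sqrt\Upsilon+R^{11})$. Thus $\Upsilon\le CR^{12}$.
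\end{proof}

\subsection{Proof of Theorem 2}\label{app:t2}
\begin{proof}
Lemmas~\ref{lem:2}(d) and~\ref{lem:3} give $\sum_t\tau\|\beta(x_t)\|\le CN_*^2\sum_t\tau Q_t=O_P(R^3)$. By Lemma~\ref{lem:5} and $cP\preceq W\preceq CP$,
\[
 \|P\bar x\|=O_P(R^3/S).
\]
For small $\omega$, the number $T=S/\tau\ge cR^3$ is at least $4$. On the event of Lemma~\ref{lem:4}(b), at least half of $\alpha_0,\ldots,\alpha_{T-1}$ are then at least $R/\Lambda$. The negative parts of the others are uniformly $o_P(R)$. So $v^\top\bar x\ge R/(4\Lambda)$ with probability at least $1-2\delta$ when $\omega$ is small. By \eqref{eq:risk}, $\cE(\bar x)=O_P(R^4/S^2)$.

Finally, $S=\tau n/M$ and $\gamma=\tau d/M$ give $\Gamma=(S+(\gamma S)^{4/3})/S^2$. Therefore
\begin{equation}\label{eq:equiv}
 \Gamma\le R^4/S^2\le8\Gamma .
\end{equation}
At $M=\tau d^{4/5}n^{1/5}$, both terms of $\Gamma$ equal $(d/n)^{4/5}$.
\end{proof}

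\section{Lower Bound Analysis}

\subsection{Proof of Theorem 3}\label{app:t3}
\begin{proof}
We have $\|\bar x\|\le N_*=O_P(R)$ and $\|W\bar x\|\le C\|P\bar x\|$. By \eqref{eq:risk} and \eqref{eq:equiv}, it suffices to prove that one of the two distributions gives
\begin{equation}\label{eq:goal}
 \Prob\big(S\|W\bar x\|\ge cR^3\big)\ge c .
\end{equation}

The matrix $W$ is the same for both distributions. Under $\mathcal D_\iota$ we have $\beta=\beta_0+\iota\beta_1$, where $\beta_0$ is the function $\beta$ of $\mathcal D_0$ and
\[
 \beta_1(x)=\alpha|\alpha|\,\E\big[\sign(a^{(2)})\chi(s)^2K(a^\top x)z\big].
\]
Under $\mathcal D_0$, the remainder in \eqref{eq:beta} satisfies $|\varrho(s,z)|\le C|s|^3$. So $\|\beta_0\|\le C(1+\|w\|)^3/\alpha^2\le C(1+\|w\|)NQ$ when $|\alpha|>N/2$. When $|\alpha|\le N/2$, we have $N\le C(1+\|w\|)$, and the same final bound follows from Lemma~\ref{lem:2}(d). By Lemmas~\ref{lem:3} and~\ref{lem:4}(a), $\sum_t\tau\beta_0(x_t)=o_P(R^3)$ under either distribution.

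Lemma~\ref{lem:2}(d), applied to both distributions, gives $\|\beta_1\|\le CN^2Q$. At the times when $\alpha_t<0$, Lemma~\ref{lem:4}(a) gives $N_t=o_P(R)$ uniformly. These times therefore contribute $o_P(R^3)$ to $\sum_t\tau\beta_1(x_t)$. Lemma~\ref{lem:5} becomes
\begin{equation}\label{eq:refined}
 SW\bar x=Y+\iota\sum_{t:\,\alpha_t\ge0}\tau\beta_1(x_t)+o_P(R^3).
\end{equation}

Take $\Lambda$ from Lemma~\ref{lem:4}(b) with $\delta=1/4$, and let $\vartheta>0$ be a sufficiently small constant. Call a time $t<T$ \emph{good} if $R/\Lambda\le\alpha_t\le N_t\le\Lambda R$ and $1+\|w_t\|\le\vartheta R$. For small $\omega$, with probability at least $2/3$ there are at least $T/2$ good times. We distinguish two cases, using a constant $c_0\le1/8$ that is fixed in the first case.

\emph{Case 1: $\gamma S\le c_0R^3$.} Then $S\ge R^4/16$. We use $\mathcal D_1$. For $\alpha\ge0$, the second coordinate of $\beta_1$ is
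\[
 \beta_1^{(2)}(x)=\alpha^2\,\E\big[|a^{(2)}|\chi(s)^2K(\alpha s+w^\top z)\big]\ge0 .
\]
Suppose that $\alpha\ge2$ and $\|w\|\le\alpha/10$, as is the case at a good time. The event $\{|a^{(2)}|\ge1,\ |w^\top z|\le\alpha/2\}$ depends only on $z$ and has probability at least $0.3-0.04$. On this event, the interval $\{s:|\alpha s+w^\top z|\le1\}$ lies in $[-1,1]$ and has length $2/\alpha$. The integral of $s^2$ over it is at least $2/(3\alpha^3)$. Hence $\beta_1^{(2)}(x)\ge c/\alpha$.

With probability at least $2/3$, the second coordinate of the sum in \eqref{eq:refined} is therefore at least $cS/R\ge c_2R^3$, where $c_2$ does not depend on $c_0$. Lemma~\ref{lem:5} gives $\E\|Y\|^2\le Cc_0R^6$. Fix $c_0$ so small that $\Prob(\|Y\|>c_2R^3/3)\le1/6$. For small $\omega$, the remainder in \eqref{eq:refined} exceeds $c_2R^3/3$ with probability at most $1/6$. This proves \eqref{eq:goal}.

\emph{Case 2: $\gamma S>c_0R^3$.} We use $\mathcal D_0$. At a good time, $N_tQ_t\le(\vartheta\Lambda)^2$ and $1/N_t\le\vartheta\Lambda$. By Lemma~\ref{lem:2}(a), for small $\vartheta$,
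\[
 \E_t\|P\xi_t\|^2=\frac{\tau^2}M\Big(\E_t[K(a^\top x_t)^2(\|a\|^2-s^2)]-\|Ph_t\|^2\Big)
 \ge\frac{\tau^2}M\Big(\frac{cd}{N_t}-CQ_t-\frac C{N_t^2}\Big)\ge\frac{c\tau\gamma}{R}.
\]
Hence $\E\|Y\|^2=\E\sum_t\alpha_t^4\,\E_t\|P\xi_t\|^2\ge c\gamma SR^3\ge cR^6$. The Paley--Zygmund inequality and Lemma~\ref{lem:5} give
\[
 \Prob\big(\|Y\|^2\ge\tfrac12\E\|Y\|^2\big)\ge\frac{(\E\|Y\|^2)^2}{4\E\|Y\|^4}\ge c .
\]
Now \eqref{eq:refined} with $\iota=0$ proves \eqref{eq:goal} for small $\omega$.
\end{proof}

\subsection{Proof of Theorem 4}\label{app:t4}
\begin{proof}
All constants here are absolute. Let $a\sim\mathcal N(0,I_d)$ and $\theta\in(0,1/2]$. By comparing volumes, the unit ball of $\mathbb R^{d-1}$ contains at least $16^{d-1}$ points $u$ at mutual distances at least $1/16$. For each of them, put $v=(\sqrt{1-\theta^2\|u\|^2},\theta u)$ and define $s,z$ from this $v$. Then $a^{(1)}=v^{(1)}s+z^{(1)}$, where $v^{(1)}\ge\sqrt3/2$. The variable $z^{(1)}$ is a centered Gaussian of variance at most $\theta^2$, independent of $s$. Define
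\[
 m_v(a)=\begin{cases}\chi(a^{(1)}),&|s|\ge4\big(|z^{(1)}|^{1/2}+|z^{(1)}|\big),\\ \chi(v^{(1)}s),&\text{otherwise.}\end{cases}
\]
In the first case, $|z^{(1)}|\le\min(|s|/4,s^2/16)$. So in both cases $m_v$ has the sign of $s$, $|m_v|\ge\chi(|s|/2)$, and $|m_v-\chi(v^{(1)}s)|\le s^2/32$. Thus Assumption~\ref{as:2} holds with $\kappa=v^{(1)}/2$ and an absolute $L$.

Let $\mathcal P_v$ be the resulting distribution. Bounding the Kullback--Leibler divergence by the chi-squared divergence gives
\[
 \mathrm{KL}(\mathcal P_v\|\mathcal D_0)\le\E\frac{(m_v(a)-\chi(a^{(1)}))^2}{1-\chi(a^{(1)})^2}
 \le C\,\E\Big[|z^{(1)}|^2\big(|z^{(1)}|^{1/2}+|z^{(1)}|\big)\Big]\le C\theta^{5/2}.
\]
For a uniformly chosen $v$, the mutual information between $v$ and $n$ samples is therefore at most $Cn\theta^{5/2}$. By Fano's inequality, every procedure misidentifies $v$ with probability at least
\[
 1-\frac{Cn\theta^{5/2}+\log2}{(d-1)\log16}.
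\]
This is at least $1/2$ if $\theta$ is a small multiple of $(d/n)^{2/5}$.

Distinct vectors $v,v'$ form an angle of at least $\theta/16$. Where their halfspaces disagree, any classifier $\psi$ differs from one of them. Integrating over this wedge gives
\[
 \cE_v(\psi)+\cE_{v'}(\psi)\ge\E\Big[\chi\big(\tfrac12\min(|v^\top a|,|v'^\top a|)\big)\one\{(v^\top a)(v'^\top a)<0\}\Big]\ge2c\theta^2 .
\]
Hence $\cE_v(\hat\psi)<c\theta^2$ holds for at most one $v$, and on this event $\hat\psi$ identifies $v$. So for some $v$, we have $\cE_v(\hat\psi)\ge c\theta^2$ with probability at least $1/2$ under $\mathcal P_v$.
\end{proof}

\end{document}
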